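# Quantum Chaos, Local Potentials and the Limits of Energy Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreev, Agam, Simons and Altshuler argued that a gap in the classical Perron–Frobenius spectrum forces random matrix statistics after an average over any $N$ levels with $1\ll N\ll E$, where $E$ is the energy in units of the mean spacing. We show that this implication fails for local Schrödinger operators on every closed negatively curved surface, in both the orthogonal and the unitary class. A smooth $E$-dependent potential can move the levels in a window of width $c\sqrt E/\log E$ to prescribed positions. The prescription is exact when the $\ell^2$ norm of the displacements is at most $c\sqrt E/\log E$, and otherwise holds with an explicit counting error. The classical limit is unchanged, in mean square on the energy shell. Along a sequence of energies we obtain multiplicities of order $\sqrt E/\log E$. The two-point function then diverges for every $N=o(E/\log^2E)$, and the three-point function for every $N\le E$. For a single $E$-independent potential, Baire generic in the Sobolev space $H^{-s}$ with $0<s<1$, the $n$-point function is unbounded when $N\le E^\theta$ and $\theta<ns/3$. Fixed smooth Hamiltonians are not covered.

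---

Random matrix theory (RMT) describes ensembles. The conjecture of Bohigas, Giannoni and Schmit [1] asserts that it also describes the levels of a single system whose classical limit is chaotic. Any derivation must therefore supply an average, and this has been attempted in two ways.

The first is to randomize the Hamiltonian without changing its classical limit, as Zirnbauer proposed [2]. In this setting Moy [3] has proved RMT fluctuations for smoothed counting functions on surfaces, down to a resolution of order $\sqrt E/\log E$ mean spacings. The second is to average over energy alone. Andreev, Agam, Simons and Altshuler [4] derived a $\sigma$-model from a Gaussian average over $N$ levels, assuming $1\ll N\ll E$. They concluded that a gap in the Perron–Frobenius spectrum gives RMT behaviour for all $n$-point functions.

Two kinds of exception to this conclusion are known. Arithmetic surfaces [5,6] and cat maps [7] violate it through hidden symmetries of very special classical systems. One can also alter the quantum Hamiltonian by hand. Cohen and Goon [8] gave numerical examples of this kind. Magán and Wu [9] keep the eigenvectors and replace the eigenvalues, and they argue that the resulting many-body Hamiltonians are nonlocal. One could therefore hope to rescue the conclusion of [4] by requiring a local Hamiltonian and a non-arithmetic classical limit; see [10] for the question of genericity among quantizations. Local operators with finitely many prescribed eigenvalues were constructed by Colin de Verdière [11], but his method concerns the bottom of the spectrum and changes the geometry drastically.

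Here we show that this rescue is impossible. We control high levels by a scalar potential which oscillates on the scale of the wavelength and disappears in the classical limit. Two facts make this possible. In two dimensions a momentum transfer determines the two on-shell momenta that it connects, up to time reversal. This is the geometry behind the estimates of Zygmund [12] and of Burq, Gérard and Tzvetkov [13]. Moreover, by a theorem of Dyatlov, Jin and Nonnenmacher [14], chaos forces every state in a narrow energy window to occupy every region of the energy shell. Together these facts let a local potential produce an arbitrary matrix on the window.

Our main result is the prescription of levels in Theorem 1. We first prove the linear statement just described. We then make it nonlinear by a minimization argument, which remains valid when the potential is too strong for perturbation theory. Next we check that the classical limit survives. Finally we deduce the divergence of the energy-averaged correlators, in Theorems 2 and 3.

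Let $M$ be a closed connected smooth surface of negative curvature, scaled to have area $4\pi$. Its geodesic flow mixes exponentially, and its Perron–Frobenius spectrum has a gap [15]. Let $\tilde M\to M$ be a connected cyclic cover of order $q$ with generator $\tau$, where $q=1$ or $q\ge3$. Wave functions satisfy $u(\tau x)=e^{2\pi i/q}u(x)$ and are normed by integration over $M$. For $q=1$ we are in the orthogonal class, and eigenfunctions and self-adjoint matrices are taken real. For $q\ge3$ there is an Aharonov–Bohm flux and we are in the unitary class.

Put $H=-\Delta+U$ with $U\in C^\infty(M;\mathbb R)$, and write $n(H,I)$ for the number of levels in $I$, with multiplicity. Weyl's law gives $n(H,(-\infty,E])\sim E$, so the mean spacing is one. Constants $c,C>0$ may depend on $\tilde M\to M$ and $U$, but not on the large parameter $E$. We write

$$\lambda=h^{-1}=\sqrt E,\qquad w=\frac{\sqrt E}{\log E}.$$

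Unmarked norms are $L^2$ norms or operator norms.

For an operator with levels $E_i$, the Gaussian average of [4] defines

$$\mathcal R_n[f]=\sum_{i_1,\dots,i_n\ \mathrm{distinct}}\frac{e^{-(E_{i_1}-E)^2/2N^2}}{\sqrt{2\pi}\,N}\,f(E_{i_2}-E_{i_1},\dots,E_{i_n}-E_{i_1}).\tag{1}$$

Here $N\ge1$, and $f\ge0$ is a fixed continuous function of compact support with $f(0)>0$. Only differences of a few spacings enter, whereas the classical gap corresponds to order $\sqrt E$ spacings. RMT predicts a finite limit for (1).

To compare the dynamics of $H+V$ with that of $H$, fix $\nu\geq1$. Let $\Pi$ be the spectral projector of $H$ on $[E-\nu\lambda,E+\nu\lambda]$, whose rank is of order $\lambda$. Set

$$\mathcal E(t)=\lambda^{-1/2}\big\|\big(e^{-it(H+V)/\lambda}-e^{-itH/\lambda}\big)\Pi\big\|_{\rm HS}.\tag{2}$$

We say that the *classical limit is unchanged* if $\mathcal E(t)\to0$ as $E\to\infty$ for all fixed $t$ and $\nu$. The two evolutions then agree in mean square on the energy shell. By Egorov's theorem both reproduce the correlation functions of the geodesic flow, and hence the same Perron–Frobenius operator.

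Let $\mathcal V_E$ be the real span of the Laplace eigenfunctions on $M$ with eigenvalues in $[E,3E]$.

**Theorem 1.** *There are $c,C>0$ such that the following holds for large $E$.*

*(a) Let $I=(E-b,E+b)$ with $b\le cw$, and let $E_1,\dots,E_n$ be the levels of $H$ in $I$. Choose any $\mu_1,\dots,\mu_n\in I$ and put $d^2=\sum_j(\mu_j-E_j)^2$. There is $V\in\mathcal V_E$ with $\|V\|\le Cd$ such that*

$$\big|\,n(H+V,I')-\#\{j:\mu_j\in I'\}\,\big|\le C(d/w)^2\tag{3}$$

*for every interval or point $I'\subset I$. If the right side is less than one, the spectrum of $H+V$ in $I$ is exactly $\mu_1,\dots,\mu_n$.*

*(b) For every $V\in\mathcal V_E$, $|e-E|\le cw$ and $0<\ell\le cw$,*

$$n(H+V,[e-\ell,e+\ell])\le n(H,[e-2\ell,e+2\ell])+C\|V\|^2/\ell^2.\tag{4}$$

*(c) For every $V\in\mathcal V_E$,*

$$\mathcal E(t)\le C_\nu(1+|t|)\,\frac{\|V\|}{w\sqrt\lambda}.\tag{5}$$

*All the potentials in (a) satisfy $\|V\|=O(w^{3/2})$, so they leave the classical limit unchanged.*

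Besides the semiclassical calculus [16] and matrix perturbation theory [17], we use three published estimates. The first is Hörmander's pointwise bound [18] for orthonormal eigenfunctions $\varphi_k$ of $H$, with its standard extension to gradients:

$$\sum_{\mu^2\le E_k<(\mu+1)^2}\Big(|\varphi_k(x)|^2+\frac{|\nabla\varphi_k(x)|^2}{(1+\mu)^2}\Big)\le C(1+\mu).\tag{6}$$

The second is Bérard's theorem [19] that the Weyl remainder on $\tilde M$ is $O(w)$. Since $U$ is bounded, an interval of length $O(w)$ about $E$ contains $O(w)$ levels of $H$. In particular $d=O(w^{3/2})$ in (a), so the last sentence of (c) follows from (5).

The third is [14, Theorem 2], applied on $\tilde M$. If $A=\mathrm{Op}_h(a)$ with $a\in C_c^\infty(T^*\tilde M)$ not identically zero on the unit cosphere bundle, then for small $h$ and all $u\in H^2(\tilde M)$,

$$\|u\|\le C_a\|Au\|+C_a\frac{\log(1/h)}{h}\|(-h^2\Delta-1)u\|.\tag{7}$$

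We begin with a form of the standard hyperbolic energy estimate. A family $v$ is called $o(1)$, or $O(1)$, *near* a point of phase space if $\|Bv\|$ is so for some fixed microlocal cutoff $B$ elliptic there. All families below are polynomially bounded in $1/h$.

**Lemma 1.** *Let $P$ be a semiclassical operator in variables $(t,y)$ with real principal symbol $p$. Let $\alpha$ be a point over $t=0$ at which $p=0$ and the derivative of $p$ in the momentum dual to $t$ is nonzero. Let $\alpha'$ be its projection to the phase space of $y$. If $v$ is microlocalized in a small enough neighbourhood of $\alpha$, then*

$$\big\|v|_{t=0}\big\|\le C\big(\|v\|+h^{-1}\|Pv\|\big)+O(h^\infty).\tag{8}$$

*Suppose also that the right side is bounded and that $v$ is microlocalized on $\{p=0\}$. If $h^{-1}Pv=o(1)$ near $\alpha$ and $v|_{t=0}=o(1)$ near $\alpha'$, then $v=o(1)$ near $\alpha$.*

*Proof.* Near $\alpha$ the equation $p=0$ can be solved for the momentum dual to $t$. Dividing symbols by $p$, order by order in $h$, writes any operator microlocally as

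$$GP+T(t,y,hD_y)+O(h^\infty).\tag{9}$$

The principal symbol of $T$ is the restriction of the original one to $\{p=0\}$. Applied to $hD_t$, this gives $(hD_t-T)v=hg$, where $g=h^{-1}GPv+O(h^\infty)$ and $T$ has real principal symbol. The propagator $S(t,s)$ of $T$ is therefore uniformly bounded, and

$$v(t)=S(t,0)v(0)+i\int_0^tS(t,s)g(s)\,ds .$$

Solving for $v(0)$ and averaging over $t$ gives (8).

For the last assertion take a cutoff $B$ elliptic at $\alpha'$ with small support, and put $B(t)=S(t,0)BS(0,t)$. Then

$$\|B(t)v(t)\|\le C\|Bv(0)\|+C\int_{-\epsilon}^{\epsilon}\|B(s)g(s)\|\,ds\qquad(|t|\le\epsilon).$$

By Egorov's theorem $B(s)$ is microlocalized close to $\alpha'$ when $\epsilon$ is small. Since $g$ is microlocalized on $\{p=0\}$, the integral involves only the part of $g$ near $\alpha$. Both terms are thus $o(1)$. ∎

For a finite-rank operator $X$ on wave functions, let $\rho_X(x)=X(x,x)$ be the diagonal of its kernel. It is a function on $M$, and $\operatorname{tr}(WX)=\int W\rho_X$. Let $\mathsf P$ be the projector onto $\mathcal V_E$. Let $\Pi_j$ be the spectral projector of $H$ on $[E+(j-\frac12)\lambda,E+(j+\frac12)\lambda)$.

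**Lemma 2.** *For large $E$, $|j|,|k|\le\lambda/10$ and $W\in\mathcal V_E$,*

$$\|\Pi_jW\Pi_k\|_{\rm HS}\le C\|W\|.\tag{10}$$

*There are also $c_0,\sigma\in(0,1)$ with the following property. Put $\omega=c_0w$, and let $Q$ be the spectral projector of $H$ on $[E-\omega,E+\omega]$. Then for large $E$, every self-adjoint $X=QXQ$ (real if $q=1$) satisfies*

$$\|\mathsf P\rho_X\|\ge\sigma\|X\|_{\rm HS}.\tag{11}$$

*Proof.* On $\tilde M\times\tilde M$ let $P_1=h^2H_x-e_1$ and $P_2=h^2H_y-e_2$, where $e_1,e_2\in[0.9,1.1]$. All constructions below are locally uniform in these two parameters. Consider a sequence $h\to0$ along which $e_1,e_2$ converge. Let $F$ be bounded in $L^2$ and lie in the joint spectral subspace $|P_1|,|P_2|\le\epsilon_hh$, with $\epsilon_h\le1$. Then

$$\|P_1^aP_2^bF\|=O\big((\epsilon_hh)^{a+b}\big),\tag{12}$$

and $F$ is microlocalized on $\{|\xi|^2=e_1,\ |\eta|^2=e_2\}$. Write $F_\Delta(x)=F(x,x)$.

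Fix a covector $(x_0,\kappa)$ with $1\le|\kappa|^2\le3$. There are exactly two decompositions $\kappa=\xi+\eta$ with $|\xi|^2=e_1$ and $|\eta|^2=e_2$, and in both $\xi$ and $\eta$ are linearly independent. Let $\alpha_\pm$ be the corresponding points $(x_0,\xi;x_0,\eta)$. Let $\Gamma_\pm$ be cutoffs with small support, microlocally equal to the identity near $\alpha_\pm$. Restriction to the diagonal adds the two momenta, so

$$F_\Delta=(\Gamma_+F)_\Delta+(\Gamma_-F)_\Delta+O(h^\infty)\quad\text{near }(x_0,\kappa).\tag{13}$$

We restrict $v=\Gamma_+F$ to the diagonal in two steps. Use the coordinates $y$ and $z=x-y$, whose dual momenta are $\xi+\eta$ and $\xi$. At $\alpha_+$, the gradients of the symbols $p_1,p_2$ in the momentum dual to $z$ are the vectors dual to $2\xi$ and $-2\eta$. They are independent. After relabelling coordinates, Lemma 1 applies to $P_1$ with $t=z_2$. By (9),

$$P_2=GP_1+T+O(h^\infty),$$

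where $T$ contains no $z_2$ derivative and has real principal symbol $p_2|_{p_1=0}$. By the independence of the gradients, Lemma 1 also applies to $T_0=T|_{z_2=0}$ with $t=z_1$. We have

$$h^{-1}Tv=BF+\Gamma_+(h^{-1}P_2F)-G\Gamma_+(h^{-1}P_1F)+O(h^\infty),\tag{14}$$

where $B=h^{-1}([P_2,\Gamma_+]-G[P_1,\Gamma_+])$ is bounded and vanishes microlocally near $\alpha_+$.

By (8) and (12), $v$ and the three terms in (14) have bounded restrictions to $z_2=0$. So $v_0=v|_{z_2=0}$ and $h^{-1}T_0v_0$ are bounded. A second use of (8) bounds $v_\Delta$. The same holds for $\Gamma_-F$, so $F_\Delta=O(1)$ near every point of the compact set $1\le|\kappa|^2\le3$. Hence $\|\mathsf PF_\Delta\|=O(1)$.

Apply this to the kernels of normalized operators $X=\Pi_kX\Pi_j$, with $e_1=1+k/\lambda$ and $e_2=1+j/\lambda$. Since the sequence was arbitrary, $\|\mathsf P\rho_X\|\le C\|X\|_{\rm HS}$. This is the dual form of (10).

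Suppose now that the second assertion fails. Then there is a sequence $h\to0$, $c_0\to0$, with $\|X\|_{\rm HS}=1$ and $\mathsf P\rho_X\to0$. Put

$$F(x,y)=X(x,y)+X(y,x).$$

If $q=1$, then $F=2X$. If $q\ge3$, the two terms transform under $x\mapsto\tau x$ by the distinct factors $e^{\pm2\pi i/q}$, so they are orthogonal. In both cases $1\le\|F\|\le C$. The preceding discussion applies with $e_1=e_2=1$ and $\epsilon_h=o(1/\log(1/h))$.

Choose $|\kappa|^2=2$. Then $F_\Delta=2\rho_X$ is $o(1)$ near $(x_0,\kappa)$. The exchange $x\leftrightarrow y$ swaps $\alpha_+$ and $\alpha_-$, so we may take $\Gamma_-$ to be the mirror image of $\Gamma_+$. The two terms in (13) are then equal and cannot cancel. Therefore $v_\Delta=o(1)$ near $(x_0,\kappa)$.

By (8) and (12), the last two terms in (14) restrict to $o(1)$ on $z_2=0$. The restriction of $BF$ is $O(h^\infty)$ near the projection $\alpha_+'$ of $\alpha_+$, because this projection is locally injective on $\{p_1=0,\ z_2=0\}$. Thus $h^{-1}T_0v_0=o(1)$ near $\alpha_+'$. Lemma 1 gives $v_0=o(1)$ near $\alpha_+'$. Since $h^{-1}P_1v=o(1)$ near $\alpha_+$, it then gives $F=o(1)$ near $\alpha_+$.

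Consequently $\|(A_1\otimes A_2)F\|\to0$ for fixed cutoffs $A_1,A_2$ elliptic at the unit covectors $(x_0,\xi)$ and $(x_0,\eta)$. Apply (7) in $x$ and then in $y$. This yields $\|F\|\le C\|(A_1\otimes A_2)F\|+o(1)\to0$, a contradiction. ∎

Chaos is essential in (11). On a flat torus $\cos^2(k\cdot x)+\sin^2(k\cdot x)$ is constant, and the inequality fails.

For $q=1$ and $U=0$, (11) also shows that every sufficiently high Laplace eigenvalue of every closed negatively curved surface satisfies the strong Arnold hypothesis of [11]. Indeed, a failure would give a linear relation among the products of its eigenfunctions [20, Theorem 1.1]. Greilhuber and Kepplinger [20] proved the hypothesis for all eigenvalues, outside a set of metrics of infinite codimension.

We next estimate the coupling to levels outside the window. Define the positive compact operator $D$ by

$$D^{-2}=\omega\,\Pi_0+|H-E|\,(1-\Pi_0).$$

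Then $\|D\|\le\omega^{-1/2}$, and we claim that

$$\|DWD\|_{\rm HS}\le C_1\|W\|/\omega\qquad(W\in\mathcal V_E).\tag{15}$$

Split $D=D_{\rm n}+D_{\rm f}$, where $D_{\rm n}$ is the part on the shells $|j|\le\lambda/10$. On the $j$th shell $D^2\le d_j$, with $d_0=1/\omega$ and $d_j=2/(|j|\lambda)$ otherwise. Over these shells $\sum d_j\le C/\omega$, so (10) gives the claim for $D_{\rm n}WD_{\rm n}$. For the remaining blocks use $D_{\rm f}^2\le C(H+E)^{-1}$ and (6):

$$\|D_{\rm f}WD_{\rm n}\|_{\rm HS}^2\le\frac C{\lambda^2}\int W^2\sum_jd_j\Pi_j(x,x)\le\frac{C\|W\|^2}{\lambda\omega},$$

$$\|D_{\rm f}WD_{\rm f}\|_{\rm HS}^2\le\|WD_{\rm f}^2\|_{\rm HS}^2\le C\int W^2\,(H+E)^{-2}(x,x)\le\frac{C\|W\|^2}{\lambda^2}.$$

This proves (15).

The potentials we need can have norm of order $w^{3/2}$, and then $DVD$ need not be small. By (15), however, it is large only on a subspace of controlled dimension, where we truncate it. Fix $0<\delta\le1/8$ so small that

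$$\sigma(1-8\delta)-12C_1\delta\ge\sigma/2.$$

Let $\chi$ be a smooth odd function with $\chi(t)=t$ for $|t|\le\delta$, $|\chi|\le2\delta$ and $0\le\chi'\le1$. For $V\in\mathcal V_E$ put

$$K=\chi(DVD),\qquad \tilde H_V=H+D^{-1}KD^{-1}.$$

Since $\|K\|\le2\delta$, this is a form perturbation of $H$ with relative bound at most $1/4$. Its levels $a_i(V)$ are continuous in $V$, and tend to infinity with $i$ uniformly in $V$.

Let $r$ be the number of eigenvalues of $DVD$ outside $[-\delta,\delta]$. Their eigenvectors lie in the range of $D$, so $\tilde H_V-(H+V)$ is a bounded operator of rank at most $r$. By (15),

$$\delta\sqrt r\le C_1\|V\|/\omega,\qquad \|K\|_{\rm HS}\le C_1\|V\|/\omega.\tag{16}$$

Let $\mathcal U$ be the spectral subspace of $\tilde H_V$ for $J=[E-\delta\omega,E+\delta\omega]$. The truncation keeps $\mathcal U$ controllable however large $V$ is.

**Lemma 3.** *Let $V\in\mathcal V_E$, and let $Y$ be self-adjoint on $\mathcal U$ (real if $q=1$) with $\|Y\|_{\rm HS}=1$. There is $W\in\mathcal V_E$ with $\|W\|\le2/\sigma$ such that the compression of $\frac{d}{dt}\tilde H_{V+tW}|_{t=0}$ to $\mathcal U$ equals $Y+Z$, where the trace norm of $Z$ is at most $C\|V\|/\omega$.*

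*Proof.* Let $u\in\mathcal U$ have norm one. On the range of $1-Q$ we have $D^{-2}\le|H-E|$. Hence

$$\|D^{-1}(1-Q)u\|\le\|D(H-E)u\|=\|D(\tilde H_V-E)u-KD^{-1}u\|\le\delta\sqrt\omega+2\delta\|D^{-1}u\|.$$

Since $\|D^{-1}Qu\|\le\sqrt\omega$, it follows that

$$\|D^{-1}(1-Q)u\|\le4\delta\sqrt\omega,\qquad\|D^{-1}u\|\le2\sqrt\omega,\qquad\|(1-Q)u\|\le4\delta.\tag{17}$$

Let $X$ be self-adjoint on $\mathcal U$ with $\|X\|_{\rm HS}=1$, and write $X'=X-QXQ=(1-Q)X+QX(1-Q)$. By (17),

$$\|X'\|_{\rm HS}\le8\delta,\qquad\|D^{-1}X'D^{-1}\|_{\rm HS}\le12\delta\omega.$$

The second bound and (15) give $\|\mathsf P\rho_{X'}\|\le12C_1\delta$. With (11) and the choice of $\delta$, we obtain $\|\mathsf P\rho_X\|\ge\sigma/2$. The map $X\mapsto\mathsf P\rho_X$ is adjoint to the compression of $W\in\mathcal V_E$ to $\mathcal U$. So some $W$ with $\|W\|\le2/\sigma$ has compression $Y$.

By the Daleckii–Krein formula, the derivative $\dot K$ is the entrywise product of $DWD$ with the divided differences of $\chi$, in an eigenbasis of $DVD$. These lie in $[0,1]$, and equal $1$ when both eigenvalues lie in $[-\delta,\delta]$. Thus $\dot K-DWD$ has rank at most $2r$ and Hilbert–Schmidt norm at most $C_1\|W\|/\omega$. The operator $Z$ is the compression of $D^{-1}(\dot K-DWD)D^{-1}$. By (17) its trace norm is at most $4C_1\sqrt{2r}\,\|W\|$, and (16) finishes the proof. ∎

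*Proof of Theorem 1(a).* Put $b_0=\delta\omega/3$, and assume $b\le b_0$ and $d>0$. Let $L=C_*d^2/\omega^2$, where $C_*>9/\delta^2$ is a large constant fixed below. Fix a finite set of indices outside which $a_i(V)>\max J$ for every $V$.

Let $y,z$ be real sequences supported on these indices. Call $(V,y,z,k)$ *admissible* if those numbers $a_i(V)+y_i+z_i$ which lie in $I$ form the list $\mu_1,\dots,\mu_n$ with $k$ entries deleted. We minimize

$$\Phi=\|y\|_{\ell^2}+L^{-1/2}\big(\|z\|_{\ell^1}+b_0k\big)+\frac\sigma8\|V\|.$$

The choice $V=0$, $z=0$, $k=0$, with $y$ the prescribed displacements, has $\Phi=d$. There are finitely many ways to assign targets to indices, and each gives closed conditions because $I$ is open. Since $\mathcal V_E$ has finite dimension, a minimizer exists. It has $\Phi\le d$, hence $\|V\|\le8d/\sigma$. It also has the following properties.

(i) $|y_i|\le\|y\|_{\ell^2}/\sqrt L$, since otherwise moving a small part of $y_i$ into $z_i$ lowers $\Phi$. In particular $|y_i|\le d/\sqrt L<b_0$.

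(ii) $z$ has at most $L$ nonzero entries. If it has $p$ of them, moving $\epsilon\,\mathrm{sign}(z)$ from $z$ to $y$ changes $\Phi$ by at most $\epsilon(\sqrt p-p/\sqrt L)$ for small $\epsilon$. Also $k\le d\sqrt L/b_0\le L$.

(iii) $y_i=z_i=0$ whenever $a_i(V)\notin J$. If $a_i+y_i+z_i\notin I$, we may simply set both to zero. Otherwise $|y_i+z_i|>2b_0$, so $|z_i|>b_0$ by (i). Setting both to zero and increasing $k$ by one then lowers $\Phi$.

We claim that $y=0$. If not, put $x=y/\|y\|_{\ell^2}$. Let $u_i$ be orthonormal eigenfunctions of $\tilde H_V$. By (iii), $Y=\sum x_i|u_i\rangle\langle u_i|$ acts on $\mathcal U$. Take $W$ and $Z$ from Lemma 3.

Apply first-order perturbation theory and Lidskii's inequality in each eigenspace contained in $\mathcal U$. After relabelling within these eigenspaces,

$$a_i(V+tW)=a_i(V)+tx_i+t\epsilon_i+o(t)\quad(t\downarrow0),\qquad\sum_i|\epsilon_i|\le\operatorname{tr}|Z|\le C_2d/\omega .$$

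The constant $C_2$ does not depend on $C_*$. Replace $V$ by $V+tW$ and $y$ by $y-tx$, and subtract the errors $t\epsilon_i+o(t)$ from $z$. The corrected values of these levels are unchanged, and the other levels stay outside $I$ for small $t$. The new quadruple is therefore admissible. The change in $\Phi$ is at most

$$t\Big(-1+\frac{C_2}{\sqrt{C_*}}+\frac14\Big)+o(t).$$

This is negative once $C_*\ge16C_2^2$, which proves the claim.

By (ii), the levels of $\tilde H_V$ in any $I'\subset I$ now agree in number with the targets up to $2L$. Passing to $H+V$ changes the count by at most $2r$, by interlacing. With (16) this gives (3). ∎

*Proof of Theorem 1(b).* Let $|e-E|,\ell\le b_0$. Let $u_i$ be the eigenfunctions of $\tilde H_V$ with $|a_i-e|\le\ell$, which lie in $\mathcal U$. If $H\varphi_k=E_k\varphi_k$ and $D\varphi_k=D_k\varphi_k$, then

$$(a_i-E_k)\langle\varphi_k,u_i\rangle=D_k^{-1}\langle\varphi_k,KD^{-1}u_i\rangle .$$

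When $|E_k-e|>2\ell$ we have $D_k^{-2}|a_i-E_k|^{-2}\le C\omega/\ell^2$. By (16) and (17), the sum of $|\langle\varphi_k,u_i\rangle|^2$ over these $k$ and all $i$ is at most

$$C\omega^2\ell^{-2}\|K\|_{\rm HS}^2\le C\|V\|^2/\ell^2.$$

Each remaining $k$ contributes at most one. This proves (4) for $\tilde H_V$. Passing to $H+V$ costs $2r\le C\|V\|^2/\ell^2$. ∎

*Proof of Theorem 1(c).* Put $\zeta=E+i\lambda$. For real $a,a'$ with $|a'|\le\nu$,

$$|e^{-ita}-e^{-ita'}|\le C_\nu(1+|t|)\,\big|(a-i)^{-1}-(a'-i)^{-1}\big| .$$

Expanding the eigenfunctions of $H$ in those of $H+V$ therefore gives

$$\mathcal E(t)\le C_\nu(1+|t|)\sqrt\lambda\,\big\|\big((H+V-\zeta)^{-1}-(H-\zeta)^{-1}\big)\Pi\big\|_{\rm HS}.\tag{18}$$

The bounded normal operator $S=D^2(H-\zeta)$ satisfies $\|S^{-1}\|\le1$ and $\|DS^{-1}\|\le\lambda^{-1/2}$. Hence

$$(\tilde H_V-\zeta)^{-1}-(H-\zeta)^{-1}=-DS^{-1}K(1+S^{-1}K)^{-1}S^{-1}D$$

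has Hilbert–Schmidt norm at most $2\|K\|_{\rm HS}/\lambda$. The resolvents of $\tilde H_V$ and $H+V$ differ by an operator of rank at most $r$ and norm at most $2/\lambda$. Now (16) and (18) give (5). ∎

To illustrate the theorem, divide $I$ into cells of length $\ell\le c\sqrt w$ and move each level within its own cell. Then $d\le C\ell\sqrt w$, so the prescription is exact if $c$ is small. In all cells at once, the levels can be made equidistant, or placed at independent uniform points. In semiclassical units the required potential $h^2V$ has $L^2$ norm $O(\ell h^{3/2})$, and its gradient has $L^2$ norm $O(\ell h^{1/2})$.

A window of $w$ levels is a small part of a long energy average. The next result shows that it can nevertheless dominate that average.

**Theorem 2.** *There are a sequence $E\to\infty$ and potentials $V_E\in\mathcal V_E$, with $\|V_E\|\le Cw^{3/2}$ and unchanged classical limit, such that $E$ is an eigenvalue of $H+V_E$ of multiplicity at least $c\sqrt E/\log E$. For these operators*

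$$\mathcal R_2[f]\to\infty\ \text{ if }N=o(E/\log^2E),\qquad\mathcal R_n[f]\to\infty\ \text{ if }n\ge3,\ N\le E.$$

*No potential in $\mathcal V_E$ of norm $O(w^{3/2})$ gives $E$ a multiplicity of larger order.*

*Proof.* Let $b=c'w$ with $c'$ small. By Weyl's law, the integral of $n(H,(E-b,E+b))$ over $T\le E\le2T$ is asymptotic to that of $2b$. So there are arbitrarily large $E$ for which this interval contains $n_E\ge b$ levels. Take every $\mu_j=E$. Then $d^2\le n_Eb^2$, and the error in (3) is at most $Cc'^2n_E\le n_E/2$.

The multiplicity $m$ of $E$ is therefore at least $b/2$, and (1) gives $\mathcal R_n[f]\ge c_nf(0)m^n/N$. The last assertion follows from (4) with $\ell=cw$ and Bérard's bound. ∎

So far the potential has depended on the energy. We can also obtain a single Hamiltonian, at the price of smoothness. Let $0<s<1$. On a surface, the product of two functions in $H^{(1+s)/2}$ lies in $H^s$. So every real $V\in H^{-s}(M)$ is infinitesimally form bounded with respect to $-\Delta$. The operator $-\Delta+V$ has discrete spectrum, and its levels are continuous in $V$.

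**Theorem 3.** *Let $0<s<1$ and $H=-\Delta$. Every real $V\in H^{-s}(M)$ leaves the classical limit unchanged, with*

$$\mathcal E(t)\le C_{\nu,V}(1+|t|)\,E^{(s-1)/2}$$

*for large $E$. For $V$ in a dense $G_\delta$ subset, there are arbitrarily large $E$ such that $H+V$ has at least $E^{s/3}/\log E$ levels within $e^{-E}$ of $E$. For such $V$ and $n\ge2$,*

$$\limsup_{E\to\infty}\mathcal R_n[f]=\infty\quad\text{whenever }N\le E^\theta\text{ for some }\theta<ns/3 .$$

*In particular, if $s>3/4$, the four-point function is unbounded for every choice of $N\le E$.*

*Proof.* Let $V_0$ be the part of $V$ with Laplace eigenvalues at most $E$, and let $\mathbf F=\nabla\Delta^{-1}(V-V_0)$. Then $\|V_0\|\le C\lambda^s$ and $\|\mathbf F\|\le C\lambda^{s-1}$. For an eigenfunction $\varphi$ in the range of $\Pi$,

$$V\varphi=V_0\varphi+\operatorname{div}(\mathbf F\varphi)-\mathbf F\cdot\nabla\varphi .$$

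For large $E$ we have $H+E\le2(H+V+E)$ as forms, so $(H+V-\zeta)^{-1}(H+E)^{1/2}$ is bounded uniformly in $E$. The resolvent identity gives

$$\lambda\big\|\big((H+V-\zeta)^{-1}-(H-\zeta)^{-1}\big)\varphi\big\|\le C\|(H+E)^{-1/2}V\varphi\|\le C\Big(\frac{\|V_0\varphi\|}{\lambda}+\|\mathbf F\varphi\|+\frac{\|\mathbf F\cdot\nabla\varphi\|}{\lambda}\Big).$$

By (6), the squares sum over $\varphi$ to $O(\lambda^{2s-1})$. Inequality (18), whose proof applies unchanged, gives the bound on $\mathcal E$.

Put $b(E)=E^{s/3}/\log E$. Let $\mathcal G_k$ be the set of $V$ for which some interval $(E-e^{-E},E+e^{-E})$ with $E>k$ contains at least $b(E)$ levels. This set is open.

To see that it is dense, fix a smooth $U$. The averaging argument in Theorem 2 gives arbitrarily large $E$ at which $-\Delta+U$ has at least $b$ levels in $(E-b,E+b)$. Prescribe that $\lceil b\rceil$ of them move to $E$ and that the others stay fixed. Then $d=O(b^{3/2})=o(E^{s/2})=o(w)$, so Theorem 1(a) realizes this exactly. The added potential has $H^{-s}$ norm at most $CE^{-s/2}d\to0$. Thus $U$ lies in the closure of $\mathcal G_k$.

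By Baire's theorem $\bigcap_k\mathcal G_k$ is a dense $G_\delta$. At the corresponding energies $\mathcal R_n[f]\ge c_{n,f}\,b^n/N$, which proves the rest. ∎

The passage from dense degeneracies to generic failure follows Sarnak's treatment of the pair correlation of flat tori [21]. There the degeneracies come from arithmetic, while here they are supplied by Theorem 1.

To summarize, locality together with a Perron–Frobenius gap does not make energy averaging sufficient for RMT. On every closed negatively curved surface, $E$-dependent potentials make the two-point prediction of [4] fail throughout $1\ll N\ll E/\log^2E$, and all higher predictions fail for every $N\le E$. We do not decide the remaining logarithmic range for the two-point function. Our examples depend on $E$ or have negative Sobolev regularity. They therefore do not contradict the conjecture of [1] for a generic fixed smooth metric, or its probabilistic versions. They do show that a proof must use more about the quantum Hamiltonian than its locality and its classical limit.

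---

[1] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] M. R. Zirnbauer, in *Supersymmetry and Trace Formulae: Chaos and Disorder* (Plenum, 1999).

[3] J. Moy, arXiv:2610.09869.

[4] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[5] E. B. Bogomolny, B. Georgeot, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **69**, 1477 (1992).

[6] W. Luo and P. Sarnak, Commun. Math. Phys. **161**, 419 (1994).

[7] J. P. Keating, Nonlinearity **4**, 309 (1991).

[8] T. D. Cohen and G. Goon, arXiv:0905.1040.

[9] J. M. Magán and Q. Wu, arXiv:2411.08186.

[10] S. Nonnenmacher, arXiv:0805.4137.

[11] Y. Colin de Verdière, Ann. Sci. École Norm. Sup. **20**, 599 (1987); Comment. Math. Helv. **63**, 184 (1988).

[12] A. Zygmund, Studia Math. **50**, 189 (1974).

[13] N. Burq, P. Gérard and N. Tzvetkov, Invent. Math. **159**, 187 (2005).

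[14] S. Dyatlov, L. Jin and S. Nonnenmacher, J. Amer. Math. Soc. **35**, 361 (2022).

[15] D. Dolgopyat, Ann. of Math. **147**, 357 (1998); C. Liverani, Ann. of Math. **159**, 1275 (2004). For the zero-noise definition of the spectrum used in [4], see S. Dyatlov and M. Zworski, Nonlinearity **28**, 3511 (2015).

[16] M. Zworski, *Semiclassical Analysis* (AMS, 2012).

[17] R. Bhatia, *Matrix Analysis* (Springer, 1997); T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966).

[18] L. Hörmander, Acta Math. **121**, 193 (1968).

[19] P. Bérard, Math. Z. **155**, 249 (1977).

[20] J. Greilhuber and W. Kepplinger, arXiv:2312.16939. Their Theorem 1.1 is a criterion due to Besson.

[21] P. Sarnak, *Values at integers of binary quadratic forms*, CMS Conf. Proc. **21**, 181 (1997).
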